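# Link Distance on the Set of Stabilizing Gains: How Many Straight Steps Does LQR Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent, natural gradient descent and the quasi-Newton (Hewer) iteration for the discrete-time Linear-Quadratic-Regulator (LQR) all move along straight segments inside the set $\mathcal S$ of stabilizing gains. We ask how many such segments are needed if directions and stepsizes can be chosen freely. For single-input systems we give an exact answer: two gains can be joined by $k$ segments if and only if the phases of their closed-loop polynomials differ by less than $k\pi$ at every frequency. With $n$ states and $m$ inputs, any two gains can be joined by at most $3n/m+4$ segments, and every controllable system has a pair requiring at least $n/(2m)$. We then bring in the cost. If the initial value matrix is at most $\kappa$ times the state weight, the worst-case number of segments needed to reach the optimal gain is $\Theta(\min\{n/m,\log^2\kappa\})$. This gives an iteration lower bound for every method whose steps lie in $\mathcal S$. Finally, we show that the upper bounds fail under a sparsity pattern.

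**Keywords:** Linear quadratic regulators; policy optimization; link distance; stable polynomials

## 1. Introduction

The LQR problem can be solved by a search over feedback gains. The domain of this search is the set $\mathcal S$ of stabilizing gains, which is open and contractible but generally nonconvex [1, 2]. Fazel, Ge, Kakade and Mesbahi [3] proved that first order methods nevertheless converge globally. Bu, Mesbahi, Fazel and Mesbahi [4] derived gradient descent, natural gradient descent and Hewer's algorithm [5] by discretizing three flows on $\mathcal S$.

The stepsize arguments in [4] share one picture: follow a ray from the current gain, and stop before it leaves the sublevel set. Thus the whole segment between consecutive iterates is stabilizing. The stability certificate of Talebi and Mesbahi [6] has the same property. So does any scheme whose consecutive iterates lie in a common convex inner approximation of $\mathcal S$. Each of these algorithms draws a polygonal path in $\mathcal S$, which raises a question about the set itself:

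> *What is the least number of straight segments in $\mathcal S$ that join a given gain to another, and in particular to the optimal one?*

This number is called the link distance in computational geometry [7]. It counts the iterations that are forced by the nonconvexity of $\mathcal S$ alone. A similar count underlies the lower bounds and the "straight line complexity" for interior point methods of Allamigeon and coauthors [8, 9].

In control, the closest earlier work concerns one segment. The bounded phase lemma [10, Ch. 2] characterizes when a segment of polynomials is stable; see also Fell [11]. Other works count the connected components of sets of constrained gains [1, 2, 12]. We are not aware of earlier results on the link distance of $\mathcal S$, or of an iteration lower bound for LQR that allows arbitrary search directions.

We first show that, for one input, the link distance equals $\lfloor\Phi/\pi\rfloor+1$, where $\Phi$ is the largest phase difference between the closed-loop polynomials (Theorem 4.1). The bounded phase lemma gives the lower bound. The difficulty lies in the converse, since all intermediate polynomials must have the same degree as the endpoints.

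For several inputs, we show that the link diameter has order $n/m$ for every controllable system, whatever its controllability indices (Theorem 5.1). We then determine the worst-case distance to the LQR optimum jointly in the dimensions and the initial cost (Theorem 6.1). In particular, every method described above can require order $\log^2\kappa$ iterations merely to come within a factor two of the optimal cost. This includes Hewer's algorithm, despite its quadratic convergence.

In §2 we fix notation, and in §3 we introduce link distance and phase. The single-input and multi-input cases occupy §4 and §5. The role of the cost is the subject of §6, and sparsity patterns are treated in §7. We conclude in §8. Two technical lemmas are proved in the appendices.

## 2. Notation and Preliminaries

We consider $x_{t+1}=Ax_t+Bu_t$ with real matrices $A$ and $B$ of sizes $n\times n$ and $n\times m$. Throughout, $(A,B)$ is controllable and $\operatorname{rank}B=m$. For a real gain $K$, put
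$$A_K=A-BK,\qquad p_K(z)=\det(zI-A_K),\qquad \mathcal S=\{K:\rho(A_K)<1\}.$$
A polynomial is *Schur* if its zeros lie in the open unit disk. We write $\mathrm i$ for the imaginary unit, $\operatorname{Arg}$ for the principal argument, $\|\cdot\|$ for the spectral norm, and $|x|_P^2=x^*Px$. The smallest eigenvalue of a symmetric matrix is $\lambda_1(\cdot)$. Logarithms are natural.

Given $Q,R,\Sigma\succ0$ and $K\in\mathcal S$, the value matrix and the cost are
$$X(K)=A_K^\top X(K)A_K+Q+K^\top RK,\qquad f(K)=\operatorname{Tr}(X(K)\Sigma).$$
The optimal gain is $K_*$, and $X_*=X(K_*)$. We measure the quality of a gain by
$$\kappa(K)=\min\{\kappa: X(K)\preceq\kappa Q\},\qquad 1\le\kappa(K)\le \frac{f(K)}{\lambda_1(Q)\lambda_1(\Sigma)} .$$
The return difference between two gains is
$$F_{K,K'}(z)=I+(K'-K)(zI-A_K)^{-1}B .$$

**Proposition 2.1.** *The following standard facts hold.*

*(a) If $P\succ0$ and $P\succeq A_K^\top PA_K+Q+K^\top RK$, then $K\in\mathcal S$ and $X(K)\preceq P$.*

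*(b) Let the stage cost $c(x,u)$ be a positive definite quadratic form. The least total cost from $x_0$ is $|x_0|_P^2$ for some $P\succ0$, and it is attained by a gain $L\in\mathcal S$. For some $H\succ0$ and all real or complex $(x,u)$,*
$$c(x,u)+|Ax+Bu|_P^2-|x|_P^2=|u+Lx|_H^2. \tag{1}$$
*The matrices $P,L,H$ depend smoothly on $c$.*

*(c) With $F=F_{K,K'}$, $D=K'-K$ and $F_\tau=(1-\tau)I+\tau F$,*
$$\det F_\tau=\frac{p_{K+\tau D}}{p_K},\qquad D(zI-A_{K+\tau D})^{-1}=F_\tau^{-1}D(zI-A_K)^{-1}.$$

For (a) and (b), see [13]. The smoothness follows from the implicit function theorem, because the linearized Riccati equation is the Lyapunov equation of $A_L$. Part (c) follows from $zI-A_{K+\tau D}=zI-A_K+\tau BD$.

## 3. Problem Setup and a Phase Obstruction

### 3.1 Link distance

For $K,K'\in\mathcal S$, the *link distance* $\ell(K,K')$ is the least $N$ for which there are gains $K=K_0,K_1,\dots,K_N=K'$ with every segment $[K_j,K_{j+1}]$ contained in $\mathcal S$. Its supremum is the *link diameter* of $\mathcal S$.

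Call an iteration a *segment method* if the segment between any two consecutive iterates lies in $\mathcal S$. No restriction is placed on the information or computation it uses. Such a method needs at least $\ell(K_0,K)$ iterations to get from $K_0$ to $K$.

### 3.2 The phase between two gains

Let $p,q$ be real monic Schur polynomials of the same degree. Then $q/p$ is holomorphic and zero-free on $\{|z|\ge1\}\cup\{\infty\}$. Using the logarithm that vanishes at infinity, define
$$\psi_{p,q}=\operatorname{Im}\log(q/p),\qquad \Phi(p,q)=\max_{|z|=1}|\psi_{p,q}(z)| .$$
We have $\psi_{p,q}=\psi_{p,r}+\psi_{r,q}$ and $\psi_{p,q}(\bar z)=-\psi_{p,q}(z)$. In particular, $\psi_{p,q}(\pm1)=0$. For gains, put $\Phi(K,K')=\Phi(p_K,p_{K'})$.

The next statement is the bounded phase lemma [10], written for $m$ inputs.

**Lemma 3.1.** *Let $K,K'\in\mathcal S$. Then $[K,K']\subset\mathcal S$ if and only if $F_{K,K'}(z)$ has no eigenvalue in $(-\infty,0]$ for $|z|=1$. In that case $\Phi(K,K')<m\pi$. For $m=1$, the condition $\Phi(K,K')<\pi$ is also sufficient.*

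*Proof.* Under the eigenvalue condition, Proposition 2.1(c) shows that no closed-loop pole meets the unit circle along the segment. By continuity, the segment is stabilizing. For $m=1$, the condition follows from $\Phi<\pi$.

Conversely, suppose the segment is stabilizing. Then $\det F_\tau(z)\ne0$ for $|z|\ge1$ and $0\le\tau\le1$. Hence the eigenvalues of $F(z)$ avoid $(-\infty,0]$ on all of $|z|\ge1$. The sum of their principal arguments is a continuous argument of $\det F=p_{K'}/p_K$ that vanishes at infinity. It therefore equals $\psi_{p_K,p_{K'}}$, and its modulus is less than $m\pi$. ∎

Adding phases along a path gives the following bound.

**Corollary 3.2.** *For distinct $K,K'\in\mathcal S$, we have $\ell(K,K')>\Phi(K,K')/(m\pi)$.*

## 4. Link Distance on $\mathcal S$: Single-input Case

With one input, phase is the only obstruction.

**Theorem 4.1.** *If $m=1$, then for all distinct $K,K'\in\mathcal S$,*
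$$\ell(K,K')=\left\lfloor \frac{\Phi(K,K')}{\pi}\right\rfloor+1 .$$

Here $K\mapsto p_K$ is an affine bijection onto the real monic polynomials of degree $n$, so we work with polynomials. Given $p$ and $q$, we look for the next vertex in the form $aq+bp$, where $a$ and $b$ are rational functions of $(z+z^{-1})/2$. These functions are real on the unit circle, so their signs control the phase. Their poles must cancel for the result to be a polynomial. The following lemma meets both requirements.

**Lemma 4.2.** *Let $k\ge2$ be an integer, and let $h:[-1,1]\to[0,k)$ be continuous with $h(\pm1)=0$. Suppose that $h$ takes a value in $\{1,\dots,k-1\}$ at only finitely many points $x_1,\dots,x_d$, called nodes, and that $h-h(x_j)$ changes sign at each $x_j$. Let $F_j$ be real numbers with $(-1)^{h(x_j)}F_j>0$.*

*Then there are real rational functions $a,b$, finite at infinity and with no poles other than simple poles at nodes, such that:*

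*(i) $a$ has a pole at every node, and $(-1)^{\lfloor h\rfloor}a>0$ elsewhere on $[-1,1]$;*

*(ii) $b\ge0$ where $h<1$, and $b\le0$ where $h>k-1$;*

*(iii) $F_j\operatorname{Res}_{x_j}a+\operatorname{Res}_{x_j}b=0$ for every $j$.*

*Proof.* If $d=0$, take $a=1$ and $b=0$. Otherwise, put $s_j=1$ if $h$ crosses its level upward at $x_j$, and $s_j=-1$ if downward. Define vectors in $\mathbb R^d$ by
$$u(a)_j=s_jF_j\operatorname{Res}_{x_j}a,\qquad v(b)_j=-s_j\operatorname{Res}_{x_j}b .$$
Let $\mathcal A$ be the set of vectors $u(a)$ with $a$ satisfying (i). Let $\mathcal B$ be the set of vectors $v(b)$ with $b$ satisfying (ii). Both are convex cones, and (iii) asks that they intersect.

The polynomial $\gamma(x)=\prod_j(x-x_j)$ has sign $(-1)^{\lfloor h\rfloor}$ away from the nodes. Thus (i) says that $a=\alpha/\gamma$, where $\deg\alpha\le d$ and $\alpha>0$ on $[-1,1]$. Since $\gamma'(x_j)$ has sign $s_j(-1)^{h(x_j)}$,
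$$u(a)_j=|F_j/\gamma'(x_j)|\,\alpha(x_j).$$
Evaluation at the nodes is a surjective linear map. Hence $\mathcal A$ is nonempty and open, and its vectors have positive entries.

We next exhibit elements of $\mathcal B$. For $1\le l\le k-1$, let $N_l=\{j:h(x_j)=l\}$. For $Z\subseteq N_l$ with $|Z|\ge|N_l|/2$, set
$$b_{l,Z}(x)=\frac{\prod_{j\in N_l\setminus Z}(x-x_j)}{\prod_{j\in Z}(x-x_j)} .$$
This function is finite at infinity and positive at $x=1$. It changes sign exactly where $h$ crosses the level $l$, so it is positive where $h<l$ and negative where $h>l$. Therefore it satisfies (ii), and $v(b_{l,Z})$ is positive on $Z$ and zero elsewhere.

Suppose $\mathcal A\cap\mathcal B=\emptyset$. By separation, some $y\ne0$ satisfies $\langle y,\cdot\rangle\ge0$ on $\mathcal A$ and $\langle y,\cdot\rangle\le0$ on $\mathcal B$. The vector $\sum_l v(b_{l,N_l})\in\mathcal B$ has positive entries, so $y$ has a negative entry. Put $\mathcal I=\{j:y_j>0\}$.

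If $|\mathcal I|<d/2$, take $\alpha=\varepsilon+\prod_{j\in\mathcal I}(x-x_j)^2$. For small $\varepsilon>0$ this gives $\langle y,u(a)\rangle<0$, a contradiction.

If $|\mathcal I|\ge d/2$, some nonempty $N_l$ has at least half of its elements in $\mathcal I$. With $Z=\mathcal I\cap N_l$ we get $\langle y,v(b_{l,Z})\rangle>0$, again a contradiction. ∎

Call a pair $(p,q)$ *transversal* if $\theta\mapsto\psi_{p,q}(e^{\mathrm i\theta})$ has nonzero derivative wherever its value is a nonzero multiple of $\pi$.

**Lemma 4.3.** *Let $p,q$ be a transversal pair of real monic Schur polynomials of degree $n$, with $\Phi(p,q)<k\pi$ for an integer $k\ge2$. There is a real monic Schur polynomial $r$ of degree $n$ with*
$$\Phi(p,r)<\pi,\qquad \Phi(r,q)<(k-1)\pi .$$

*Proof.* Write $\psi=\psi_{p,q}$ and $F=q/p$, and put $h(\cos\theta)=|\psi(e^{\mathrm i\theta})|/\pi$. At a node $x_j=\cos\theta_j$, the number $F_j=F(e^{\pm\mathrm i\theta_j})$ is real and has sign $(-1)^{h(x_j)}$. Take $a,b$ from Lemma 4.2. For a small $\varepsilon>0$, set
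$$r(z)=a(x)\,q(z)+(b(x)-\varepsilon)\,p(z),\qquad x=\tfrac12(z+z^{-1}).$$
As functions of $z$, the coefficients $a$ and $b$ are finite at $0$ and $\infty$. Their only poles are simple and lie at the points $e^{\pm\mathrm i\theta_j}$, where they cancel in $r$ by (iii). Thus $r$ is a real polynomial of degree at most $n$.

Consider $W=r/p=aF+b-\varepsilon$ on the unit circle. Away from the nodes,
$$\operatorname{Im}W=a|F|\sin\psi ,$$
which has the sign of $\psi$ by (i). The same holds at a node, where a simple pole of $a$ meets a simple zero of $\sin\psi$. The set $\{\psi=0\}$ is compact and contains no node, and on it $aF+b>0$. For small $\varepsilon$, we therefore have $W>0$ on this set.

It follows that $W$ avoids $(-\infty,0]$ on the circle and has winding number zero. By the argument principle, $r$ has $n$ zeros in the open disk, so it is Schur of degree $n$. Its leading coefficient is positive because $W(1)>0$. Rescale $r$ to be monic. Then
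$$\chi:=\psi_{p,r}=\operatorname{Arg}W$$
on the circle. Hence $|\chi|<\pi$, and $\chi$ has the sign of $\psi$.

It remains to bound $\psi_{r,q}=\psi-\chi$. Where $\psi=0$, it vanishes. Where $0<|\psi|\le(k-1)\pi$, the common sign gives
$$|\psi-\chi|<\max\{|\psi|,|\chi|\}\le(k-1)\pi .$$
Now let $\psi=(k-1)\pi+\phi$ with $0<\phi<\pi$. By (i), $aF$ is a positive multiple of $e^{\mathrm i\phi}$, and by (ii), $b-\varepsilon<0$. Thus $\phi<\chi<\pi$, which gives $0<\psi-\chi<(k-1)\pi$. The case $\psi<-(k-1)\pi$ follows by conjugation. ∎

*Proof of Theorem 4.1.* By Corollary 3.2, it suffices to join $p\ne q$ by at most $k$ Schur segments whenever $\Phi(p,q)<k\pi$. We use induction on $k$. The case $k=1$ is Lemma 3.1.

For $k\ge2$, put $p^\lambda(z)=\lambda^{-n}p(\lambda z)$, and define $q^\lambda$ likewise. For $\lambda<1$ close to $1$, these polynomials are Schur and $\Phi(p^\lambda,q^\lambda)<k\pi$. Their phase is $\psi(\lambda z)$, where $\psi=\psi_{p,q}$ is continued slightly into the disk.

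The harmonic function $\psi$ has finitely many critical points. In a thin annulus $1-\delta<|z|<1$, the set $\{\psi\in\pi\mathbb Z\}$ is therefore a smooth curve. By Sard's theorem, almost every $\lambda$ is a regular value of $|z|$ on this curve. For such $\lambda$, the pair $(p^\lambda,q^\lambda)$ is transversal.

Lemma 4.3 and the induction hypothesis now join $p^\lambda$ to $q^\lambda$ by at most $k$ Schur segments. Undoing the dilation is a linear map that multiplies all zeros by $\lambda<1$. It carries this path to a Schur polygonal path from $p$ to $q$. ∎

## 5. Link Diameter of $\mathcal S$: Multi-input Case

**Theorem 5.1.** *For every controllable pair $(A,B)$ with $\operatorname{rank}B=m$,*
$$\left\lceil\frac n{2m}\right\rceil\le\sup_{K,K'\in\mathcal S}\ell(K,K')\le\frac{3n}{m}+4 .$$
*For $m=1$, the link diameter is exactly $\lceil n/2\rceil$.*

For the upper bound we exchange about $m$ closed-loop eigenvectors at a time. We borrow the description of a gain by its eigenvectors from Moore [14]. The idea of moving some poles while freezing the others is used in pole assignment by Varga [15].

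Call $(K,K')$ *generic* if $A_K$ and $A_{K'}$ have simple spectra and their $2n$ eigenvectors satisfy two conditions:

- any $n$ of them form a basis of $\mathbb C^n$;
- any $n-m$ of them, together with the columns of $B$, form a basis of $\mathbb C^n$.

**Lemma 5.2.** *Generic pairs are dense among pairs of real gains.*

The proof is in Appendix A.

*Proof of Theorem 5.1.* By pole placement, choose $p_K=(z-t)^n$ and $p_{K'}=(z+t)^n$ with $0<t<1$. Their phase at $z=\mathrm i$ has modulus $2n\arctan t$. Letting $t\to1$ in Corollary 3.2 gives the lower bound.

For $m=1$, factor each characteristic polynomial into real quadratics and at most one linear factor. The real monic Schur polynomials of degree one form an interval, and those of degree two form a triangle. Both sets are convex, so replacing one factor at a time takes $\lceil n/2\rceil$ segments.

Let $m\ge2$ and put $\mu=2\lfloor m/2\rfloor\ge2m/3$. Since $\mathcal S$ is open, one short segment at each end reduces the problem to a generic pair. List the eigenvectors of $A_K$ as $x_1,\dots,x_n$, with conjugate pairs adjacent and placed before the real eigenvectors. List those of $A_{K'}$ as $x'_1,\dots,x'_n$ in the same way. If $j$ is even or $j=n$, then
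$$x'_1,\dots,x'_j,\ x_{j+1},\dots,x_n$$
is a basis closed under conjugation. Let $K^{(j)}$ be the real gain that agrees with $K'$ on the first $j$ of these vectors and with $K$ on the rest. Each vector remains an eigenvector with its original eigenvalue. Thus $K^{(j)}\in\mathcal S$, with $K^{(0)}=K$ and $K^{(n)}=K'$.

Fix an even $j<n$ and put $j'=\min\{j+\mu,n\}$. The bases for $j$ and $j'$ share at least $n-m$ vectors. The shared vectors span the complexification of a real subspace $\mathcal W$. The two gains agree on $\mathcal W$, and both closed loops leave it invariant. Genericity gives $\mathcal W+\operatorname{im}B=\mathbb R^n$. We can therefore choose a gain $L$ that agrees with both on $\mathcal W$ and for which $A_L$ maps a complement of $\mathcal W$ into $\mathcal W$.

Along $(1-\tau)K^{(j)}+\tau L$, the closed loop is unchanged on $\mathcal W$. The map it induces on $\mathbb R^n/\mathcal W$ is multiplied by $1-\tau$. Hence $[K^{(j)},L]\subset\mathcal S$, and likewise $[L,K^{(j')}]\subset\mathcal S$. The total number of segments is at most
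$$2\lceil n/\mu\rceil+2\le 3n/m+4. \qquad ∎$$

## 6. Link Distance and the LQR Cost

Let $\mathcal N(n,m,\kappa)$ be the largest value of $\ell(K_0,K_*)$ over all LQR problems with $n$ states and $m$ inputs, and all $K_0\in\mathcal S$ with $\kappa(K_0)\le\kappa$.

**Theorem 6.1.** *There are absolute constants $c_1,c_2>0$ such that, for all $1\le m\le n$ and $\kappa\ge2$,*
$$c_1\min\Big\{\frac nm,\ \log^2\kappa\Big\}\le\mathcal N(n,m,\kappa)\le c_2\min\Big\{\frac nm,\ \log^2\kappa\Big\}.$$

We treat the two inequalities separately, each in a stronger form.

### 6.1 A short path in the initial sublevel set

**Theorem 6.2.** *Let $K_0\in\mathcal S$ and $\kappa=\kappa(K_0)$. Then $K_0$ can be joined to $K_*$ by at most $6\log^2(9\kappa)$ stabilizing segments, along which $X(K)\preceq X(K_0)$.*

The vertices will be optimal gains for costs that penalize deviation from $K_0$. Put $X_0=X(K_0)$, $G=R+B^\top X_0B$ and $\sigma=1/(4\kappa)$. For $s\ge0$, define
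$$e(x,u)=|u+K_0x|_G^2,\qquad c_s(x,u)=|x|_Q^2+|u|_R^2+s\,e(x,u).$$
Let $P_s$, $L_s$ and $H_s=R+sG+B^\top P_sB$ be the matrices in (1) for $c_s$. Then $L_0=K_*$. The gain $K_0$ incurs no penalty, so $P_s\preceq X_0\preceq\kappa Q$. Consequently,
$$(1+s)B^\top P_sB\preceq H_s\preceq(1+s)G,\qquad |A_{L_s}x|_{P_s}\le\beta|x|_{P_s},\quad \beta=1-\frac1{2\kappa}. \tag{2}$$
The last inequality follows from (1) with $u=-L_sx$.

Write $x_+=Ax+Bu$. Since $B(u+K_0x)=x_+-A_{K_0}x$, the Lyapunov equation for $X_0$ gives
$$e=|u+K_0x|_R^2+|x_+-A_{K_0}x|_{X_0}^2\le2|u|_R^2+2|x_+|_{X_0}^2+2|x|_{X_0}^2 .$$
Call a complex pair $(x,u)$ *harmonic* if $x_+=zx$ for some $|z|=1$. Using $X_0\preceq\kappa Q$, we obtain
$$(s+\sigma)\,e\le c_s\ \text{ for harmonic pairs},\qquad (s+\sigma)\sum_t e\le\sum_t c_s\ \text{ along trajectories}. \tag{3}$$

For any $K\in\mathcal S$, the harmonic pairs at $z$ are parametrized by $v=u+Kx\in\mathbb C^m$, through $x=(zI-A_K)^{-1}Bv$. On harmonic pairs, (1) reduces to
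$$c_s(x,u)=|u+L_sx|_{H_s}^2. \tag{4}$$
Dots will denote derivatives in $s$.

**Lemma 6.3.** *Let $\Lambda=2+2\log(2\kappa)$. Then $\dot H_s\succeq0$, and every harmonic pair satisfies*
$$|\dot L_sx|_{H_s}\le\frac{\Lambda}{s+\sigma}\,|u+L_sx|_{H_s}.$$

*Proof.* Drop the subscript $s$, and put $w=1/(s+\sigma)$ and $v=u+Lx$. Differentiating (1) at fixed $(x,u)$ gives
$$e+|x_+|_{\dot P}^2=|x|_{\dot P}^2+|v|_{\dot H}^2+2\operatorname{Re}(v^*H\dot Lx). \tag{5}$$
Summing along a trajectory with $v=0$ gives $|x_0|_{\dot P}^2=\sum_t e$. By (3), $0\preceq\dot P\preceq wP$. Define
$$T(z)=H^{1/2}\dot L(zI-A_L)^{-1}BH^{-1/2}=\sum_{k\ge1}T_kz^{-k}.$$
We must show that $\|T(z)\|\le\Lambda w$ on the unit circle.

Applied to harmonic pairs, (3)–(5) give
$$0\preceq T(z)+T(z)^*+H^{-1/2}\dot HH^{-1/2}\preceq wI .$$
The mean of $T$ over the circle is zero. Averaging therefore gives $0\preceq\dot H\preceq wH$, and it follows that $\|T+T^*\|\le w$ on the circle.

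The left side of (5) is nonnegative for all $(x,v)$. The Cauchy–Schwarz inequality for this form yields
$$|v^*H\dot Lx|\le|v|_{\dot H}|x|_{\dot P}\le w|v|_H|x|_P .$$
Together with (2), this gives $\|T_k\|\le w\beta^{k-1}$.

Let $N=\lceil2\kappa\log(2\kappa)\rceil\le4\kappa^2$. The sum of the first $N$ terms of $T$ is the convolution of $T+T^*$ with the kernel $\sum_{k=1}^Ne^{-\mathrm ik\theta}$. On $[-\pi,\pi]$ this kernel has modulus at most $\min\{N,\pi/|\theta|\}$, so its mean modulus is at most $1+\log N$. The remaining terms of $T$ contribute at most $2\kappa\beta^Nw\le w$. Hence $\|T\|\le(2+\log N)w\le\Lambda w$. ∎

The next lemma controls both stability and cost along a chord.

**Lemma 6.4.** *Let $K'\in\mathcal S$, and suppose that every harmonic pair satisfies*
$$|(K'-L_s)x|_{H_s}\le|u+L_sx|_{H_s}. \tag{6}$$
*Then $[L_s,K']\subset\mathcal S$. From each initial state, the total $c_s$-cost of any gain on this segment is at most that of $K'$.*

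*Proof.* Drop the subscript $s$, and let $D=K'-L$ and $F=F_{L,K'}$. Condition (6) says that $|Fv-v|_H\le|v|_H$ on the circle, so
$$\operatorname{Re}(v^*HFv)\ge0\quad\text{for all }v. \tag{7}$$
Also, $F$ is invertible there because $K'\in\mathcal S$. Lemma 3.1 shows that the segment is stabilizing.

By (1), Parseval's identity and Proposition 2.1(c), the cost of $L+\tau D$ from $x_0$ is
$$|x_0|_P^2+\frac1{2\pi}\int_{-\pi}^{\pi}|\tau F_\tau^{-1}g|_H^2\,d\theta,\qquad g=D(e^{\mathrm i\theta}I-A_L)^{-1}x_0 .$$
Put $y=F^{-1}F_\tau^{-1}g$. Since $F$ and $F_\tau$ commute, (7) gives
$$|\tau F_\tau^{-1}g|_H=|\tau Fy|_H\le|(1-\tau)y+\tau Fy|_H=|F^{-1}g|_H .$$
The integrand is therefore largest at $\tau=1$. ∎

*Proof of Theorem 6.2.* We verify (6) for two kinds of chord.

First let $K'=L_t$ with $0\le t-s\le(s+\sigma)/\Lambda$. Fix a harmonic pair and put $v_r=u+L_rx$ for $s\le r\le t$. By (3) and (4),
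$$|v_r|_{H_r}^2=c_s+(r-s)e\le\frac{r+\sigma}{s+\sigma}\,|v_s|_{H_s}^2 .$$
Lemma 6.3 then gives
$$|\dot L_rx|_{H_s}\le|\dot L_rx|_{H_r}\le\frac{\Lambda}{s+\sigma}\,|v_s|_{H_s}.$$
Integrating over $[s,t]$ proves (6).

Next let $K'=K_0$ and $s\ge4\kappa^2$. Setting $u=-L_sx$ in (1) shows that $s|(K_0-L_s)x|_G^2\le|x|_{P_s}^2$ for every $x$. For a harmonic pair, (2) gives
$$|x|_{P_s}\le2\kappa|Bv_s|_{P_s}\le\frac{2\kappa}{\sqrt{1+s}}\,|v_s|_{H_s}.$$
Since $H_s\preceq(1+s)G$, we obtain $|(K_0-L_s)x|_{H_s}\le2\kappa s^{-1/2}|v_s|_{H_s}$, which implies (6).

In both cases the $c_s$-cost matrix of $K'$ is at most $X_0$. For $L_t$ it is at most $P_t$, and for $K_0$ it equals $X_0$. Since $c_0\le c_s$, Lemma 6.4 gives $X(K)\preceq X_0$ along each chord.

Finally, define $s_j$ by $s_j+\sigma=\sigma(1+1/\Lambda)^j$, and let $N=\lceil(\Lambda+1)\log(17\kappa^3)\rceil$. Then $s_0=0$ and $s_N\ge4\kappa^2$, so
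$$K_*=L_{s_0},\ L_{s_1},\ \dots,\ L_{s_N},\ K_0$$
is a path of the required kind. We have $\Lambda+1\le2\log(9\kappa)$ and $\log(17\kappa^3)\le3\log(9\kappa)-3$. Hence $N+1\le6\log^2(9\kappa)$. ∎

### 6.2 A lower bound for all segment methods

**Theorem 6.5.** *There is an absolute constant $C$ with the following property. For all integers $J,m\ge1$ and $n\ge2mJ^2$, there is an LQR problem with $n$ states and $m$ inputs, and a gain $K_0\in\mathcal S$ with $\kappa(K_0)\le e^{CJ}$, such that*
$$\ell(K_0,K)>\frac{J^2}{2}-1\qquad\text{whenever }X(K)\preceq2X_* .$$
*If $m=1$ and $n=2J^2$, the same bound holds whenever $f(K)\le2f(K_*)$, and moreover $f(K_0)\le e^{CJ}\lambda_1(Q)\lambda_1(\Sigma)$.*

We need a rational function whose phase has order $J^2$ while its log-modulus has order only $J$. We obtain one by clustering zeros and poles geometrically near the circle, a device that goes back to Newman [16].

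**Lemma 6.6.** *Let $J\ge1$ and $\nu\ge2J^2$. Put $\delta=2^{-J-2}$, $\varrho=1-\delta$ and $M=e^{800J}$. There are coprime real monic polynomials $p,q$ of degree $\nu$, with all zeros in $|z|<\varrho$, such that*
$$\psi_{p,q}(\mathrm i)>\pi J^2/2,\qquad M^{-1}\le|q/p|\le M\ \text{ on }|z|=\varrho .$$

The proof is in Appendix B.

*Proof of Theorem 6.5.* Start with one input. Take $p,q$ from Lemma 6.6 and a minimal realization $q/p=1+K_0(zI-A)^{-1}B$. The characteristic polynomials of $A$ and $A_{K_0}$ are $p$ and $q$. Define
$$O=\sum_{t\ge0}\varrho^{-2t}(A^\top)^tK_0^\top K_0A^t\succ0,$$
and define $O_1$ in the same way with $A_{K_0}$ in place of $A$. Choose state coordinates in which $O=I$.

By Proposition 2.1(c), $K_0(zI-A_{K_0})^{-1}=(p/q)K_0(zI-A)^{-1}$. Parseval's identity on $|z|=\varrho$ therefore gives
$$M^{-2}I\preceq O_1\preceq M^2I,\qquad \|B\|\le\max_{|z|=\varrho}|q/p-1|\le2M. \tag{8}$$
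The Lyapunov equations for $O$ and $O_1$ give
$$\|A\|\le\varrho,\qquad A_{K_0}^\top O_1A_{K_0}\preceq\varrho^2O_1,\qquad K_0^\top K_0\preceq O_1. \tag{9}$$

Now take the direct sum of $m$ such systems, with orders at least $2J^2$ that add up to $n$. The result is controllable, and the matrix bounds in (8) and (9) still hold. The phases at $z=\mathrm i$ add, so Corollary 3.2 gives $\ell(K_0,0)>J^2/2$.

Choose $R=I$, $\Sigma=I$ and $Q=\varepsilon I$, where $\varepsilon=\delta^3/(20J^2M^2)$. Then $Q+K_0^\top K_0\preceq2O_1$. By (8) and (9),
$$X(K_0)\preceq\frac{2M^2}{\delta}I,\qquad X_*\preceq X(0)\preceq\frac\varepsilon\delta I .$$
Thus $\kappa(K_0)\le40J^2M^4\delta^{-4}$, and $f(K_0)/\varepsilon$ is at most $n$ times this number. This gives both bounds of the form $e^{CJ}$.

Under either hypothesis on $K$, we have
$$\|K\|^2\le\|X(K)\|\le\frac{4J^2\varepsilon}{\delta}<\Big(\frac{\delta}{2M}\Big)^2 .$$
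Hence $\|A-\tau BK\|<1$ for $0\le\tau\le1$, and $[0,K]\subset\mathcal S$. It follows that $\ell(K_0,K)\ge\ell(K_0,0)-1$. ∎

*Proof of Theorem 6.1.* The upper bound follows from Theorems 5.1 and 6.2. For the lower bound, let
$$J=\Big\lfloor\min\Big\{\sqrt{n/(2m)},\ C^{-1}\log\kappa\Big\}\Big\rfloor .$$
If $J\ge2$, Theorem 6.5 gives $\mathcal N\ge J^2/4$, which has the required order. Otherwise $\min\{n/m,\log^2\kappa\}$ is bounded by an absolute constant, and it is enough to show $\mathcal N\ge1$. For this, take $Q=I$, $R=I$, a controllable pair with $A$ small, and a small gain $K_0\ne K_*$. ∎

**Remark 6.7.** Theorem 6.5 applies to gradient descent, natural gradient descent and the quasi-Newton iteration with the stepsizes of [4]. No change of metric, line search or momentum can improve on it as long as the steps stay in $\mathcal S$. It does not cover methods that jump across unstable gains, such as the aggressive local search of [17].

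### 6.3 Finite termination when the optimal poles are real

The path of Theorem 5.1 need not stay in a sublevel set. When the optimal poles are real, we can have both descent and a bound that is independent of the cost. The proof repeatedly replaces $X(K)-X_*$ by a shorted operator [18].

**Proposition 6.8.** *Suppose that $A_{K_*}$ has real spectrum. Every $K\in\mathcal S$ can be joined to $K_*$ by at most $\operatorname{rank}(X(K)-X_*)\le n$ stabilizing segments. Along each segment, the value matrix is at most its value at the start of that segment.*

*Proof.* Put $E=K-K_*$, $\Delta=X(K)-X_*\succeq0$ and $G_*=R+B^\top X_*B$. By (1),
$$|x|_\Delta^2=|A_Kx|_\Delta^2+|Ex|_{G_*}^2 .$$
Thus $E$ vanishes on $\ker\Delta$, and this kernel is invariant under $A_{K_*}$. If $\Delta=0$, then $K=K_*$. Otherwise, the map induced on $\mathbb R^n/\ker\Delta$ has a real eigenvector. That is, there are real $v$ and $\lambda$ with $|v|_\Delta=1$, $|\lambda|<1$ and $A_{K_*}v-\lambda v\in\ker\Delta$.

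For $0<\tau\le1$, set
$$K^\tau=K-\tau Evv^\top\Delta,\qquad \Delta_\tau=\Delta-\tau\Delta vv^\top\Delta .$$
Minimizing a scalar quadratic shows that
$$|x|_{\Delta_\tau}^2=\min_{\xi\in\mathbb R}\Big\{|x-\xi v|_\Delta^2+\frac{1-\tau}{\tau}\xi^2\Big\},$$
with minimizer $\xi=\tau v^\top\Delta x$. For this $\xi$, let $y=x-\xi v$. Then $(K^\tau-K_*)x=Ey$ and $A_{K^\tau}x=A_Ky+\xi A_{K_*}v$. Using $\lambda\xi$ as a candidate in the minimum for $A_{K^\tau}x$, we get
$$|A_{K^\tau}x|_{\Delta_\tau}^2+|(K^\tau-K_*)x|_{G_*}^2\le|y|_\Delta^2+\frac{1-\tau}\tau\lambda^2\xi^2\le|x|_{\Delta_\tau}^2 .$$
Combined with (1), this shows that $X_*+\Delta_\tau$ satisfies Proposition 2.1(a) for $K^\tau$. Hence $K^\tau\in\mathcal S$ and $X(K^\tau)\preceq X_*+\Delta_\tau\preceq X(K)$.

At $\tau=1$ we have $0\preceq X(K^1)-X_*\preceq\Delta_1$, and $\Delta_1$ has smaller rank than $\Delta$. Induction on the rank finishes the proof. ∎

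## 7. Structured LQR Synthesis

Suppose now that gains must have a given sparsity pattern, as in [4, §7], and that paths are restricted accordingly. The bounds in terms of dimension and in terms of $\log^2\kappa$ then both fail, even inside one connected component.

**Proposition 7.1.** *For $N\ge2$, let $B=Q=R=I_3$ and*
$$A=\begin{pmatrix}0&0&N\\0&0&0\\-N&0&0\end{pmatrix},\qquad K=\begin{pmatrix}0&k_1&0\\k_2&0&0\\0&0&0\end{pmatrix}.$$
*The structured stabilizing gains with $k_1>0$ form a connected component of infinite link diameter. The gains $(k_1,k_2)=(N,N)$ and $(2N,N/2)$ have $\kappa=O(N^6)$, and joining them requires at least $N/5$ segments.*

*Proof.* We have $p_K(z)=z(z^2-k_1k_2+N^2)$, so stability means $|k_1k_2-N^2|<1$. The part of this set with $k_1>0$ is a connected component.

Consider a segment in this component whose endpoints have $k_1$-coordinates in the ratio $t$. At its midpoint,
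$$k_1k_2>(N^2-1)\frac{2+t+t^{-1}}4\ge(N^2-1)\Big(1+\frac{\log^2t}{4}\Big).$$
Stability forces $\log^2t<8/(N^2-1)$. Since $\log k_1$ is unbounded on the component, the link diameter is infinite. Doubling $k_1$ takes more than $\log2\cdot\sqrt{(N^2-1)/8}\ge N/5$ segments.

Both of the given gains satisfy $A_K^3=0$. Their value matrices are therefore sums of three terms of norm $O(N^6)$. ∎

## 8. Concluding Remarks

We have measured the nonconvexity of the stabilizing set by the number of straight steps it forces. For one input, this number can be read exactly from the phase of a return difference. In general, the link diameter has order $n/m$, and the worst-case distance to the LQR optimum has order $\min\{n/m,\log^2\kappa\}$. The paths in our upper bounds are built from the model and from their endpoints. They show that the lower bounds are sharp for segment methods, and they are not proposed as first order algorithms.

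Two questions remain open. We do not have an exact formula for the distance between a given pair of gains when $m\ge2$. We also do not know whether Proposition 6.8 extends to complex optimal poles with a bound depending only on $n$.

## Appendix A. Density of Generic Pairs in Lemma 5.2

By controllability, $[\lambda I-A,\ B]$ has rank $n$ for every $\lambda\in\mathbb C$. Thus
$$\mathcal E=\{(\lambda,x,u):(\lambda I-A)x=Bu\}$$
is a holomorphic vector bundle over $\mathbb C$, and so a connected complex manifold. No nonzero linear functional of $x$ vanishes on all of $\mathcal E$. Indeed, such a functional would annihilate $(\lambda I-A)^{-1}B$ for large $\lambda$, and hence every $A^kB$.

A finite product of nonzero holomorphic functions on $\mathcal E$ is nonzero. We can therefore choose $2n$ points $(\lambda_j,x_j,u_j)$ successively so that:

- the $\lambda_j$ are distinct;
- each $x_j$ avoids every proper subspace spanned by some of the earlier vectors and some of the columns of $B$.

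Define complex gains by $Kx_j=-u_j$ for $j\le n$ and $K'x_j=-u_j$ for $j>n$. The $x_j$ are their closed-loop eigenvectors, so this complex pair is generic.

Let $\Omega$ be the set of complex pairs with simple spectra. It is the complement of the zero set of a nonzero polynomial. Hence it is connected and meets every nonempty open set of real pairs.

Locally on $\Omega$, eigenvectors can be chosen holomorphically, and the nongeneric pairs are the zeros of a product of determinants. They thus form a proper analytic subset of $\Omega$, which has empty interior. A holomorphic function that vanishes on a real open set vanishes on a complex neighborhood of it. So the nongeneric pairs contain no nonempty open set of real pairs. ∎

## Appendix B. Construction of the Polynomials in Lemma 6.6

First let $\nu=2J^2$. For $1\le j\le J$, put $\delta_j=2^{-j}$ and $a_j=\delta_j+\mathrm i(1-\delta_j)$. Define
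$$q(z)=\prod_{j=1}^J\big[(z-a_j)(z-\bar a_j)\big]^J,\qquad p(z)=q(-z).$$
The zeros of $q$ have positive real part and those of $p$ have negative real part, so $p$ and $q$ are coprime. Also $|a_j|^2=1-2\delta_j(1-\delta_j)\le1-\delta_j$, which gives $|a_j|\le1-\delta_j/2<\varrho$.

*Phase.* At $z=\mathrm i$,
$$1-a_j/z=\delta_j(1+\mathrm i),\qquad 1+\bar a_j/z=\delta_j(1-\mathrm i).$$
Each copy of the factor $g_j=(z-a_j)/(z+\bar a_j)$ therefore contributes $\pi/2$ to $\psi_{p,q}(\mathrm i)$. Each copy of the conjugate factor $(z-\bar a_j)/(z+a_j)$ contributes $2\arctan(\delta_j/(2-\delta_j))>0$. Hence $\psi_{p,q}(\mathrm i)>\pi J^2/2$.

*Modulus.* Let $|z|=\varrho$, and put $t=|z-\mathrm i|$ and $D_j=\min\{|z-a_j|,|z+\bar a_j|\}$. Then
$$D_j\ge\delta_j/4,\qquad t\le D_j+\sqrt2\,\delta_j\le7D_j .$$
The squares $|z-a_j|^2$ and $|z+\bar a_j|^2$ differ by $4\delta_j|\operatorname{Re}z|\le4\delta_jt$. Consequently,
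$$\big|\log|g_j(z)|\big|\le\frac{2\delta_jt}{D_j^2}\le98\min\Big\{\frac{\delta_j}{t},\frac{t}{\delta_j}\Big\}.$$
Summed over the dyadic numbers $\delta_j$, these minima total at most $4$. The conjugate factors obey the same estimate with $\bar z$ in place of $z$. Thus $\big|\log|q/p|\big|\le784J$.

For $\nu>2J^2$, multiply $p$ by $z^{\nu-2J^2}$ and $q$ by $(z-\eta)^{\nu-2J^2}$. For sufficiently small $\eta>0$, all the claimed properties persist. ∎
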